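\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}{Remark}

\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\pool}{\vec{\varphi}}

\title{Sieves That Read the Formula:\\ Tight Conditional Bounds for Toda's Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Toda's reduction turns a QBF with a constant number of quantifier blocks into a parity count. Each step sieves several copies of the formula with random hash functions, and a union bound over the outer variables dictates how many. Fried and Yaron identified this union bound as the dominant source of the blow-up. Their lower bounds concern hash functions that are drawn without looking at the formula. We determine, under hardness assumptions on SAT, what a sieve gains by reading it.

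First, a polynomial-size procedure that only removes solutions, and leaves an odd number of them with probability $1/2+1/\poly$, exists if and only if $\NP\subseteq\Ppoly$. This closes the range between $1/2$ and $2/3$ left open by Dell, Kabanets, van Melkebeek and Watanabe. Second, with $s$ outer variables and $k$ repetitions, the best success probability of an efficient sieve is $(1-2^{-k})^{2^s}$, up to an arbitrarily small constant. In particular, for $s\geq1$, a constant error $2^{-b}$ takes exactly $s+b$ repetitions. The lower bound assumes $\NP\not\subseteq\Ppoly$ when $s$ and $k$ are logarithmic in the formula size, and the nonuniform Exponential Time Hypothesis when they are a small power of it. Third, under the latter hypothesis, every efficient reduction that counts tuples of solutions of the matrix modulo $2$, with few auxiliary variables, needs $\Omega(n^{d-1})$ copies of the matrix, as many as Toda's reduction makes. Here $d$ is the number of blocks, and the length $n$ of each outer block is a small power of the formula size. Finally, we show unconditionally that the number of repetitions can be fitted to the instance by using the parity oracle itself.
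\end{abstract}

\section{Introduction}\label{sec:intro}

Toda's theorem~\cite{Toda} places the polynomial hierarchy within the reach of a model counter. Its first half, \emph{Toda's reduction}, removes the quantifiers of a QBF from the inside out. To remove $\exists y$ from $\exists y\,G(x,y)$, it conjoins $G$ with a random hash function, in the hope that an odd number of solutions survives. This is repeated $k$ times, and $k$ must be large enough that every assignment to the outer variables $x$ is served by some repetition. The numbers of repetitions of the different steps multiply.

Fried and Yaron~\cite{FY} asked whether this reduction can drive a QBF solver. They showed that a single repetition cannot succeed with probability noticeably above $1/2$. Once this value is approached, the cost is dominated by the union bound over the $2^s$ assignments to the $s$ outer variables, which asks for about $s+\log_2(1/\epsilon)$ repetitions at error $\epsilon$. They also showed that $2^s$ may be replaced by the number $C$ of distinct functions $G(x,\cdot)$, and named the task of bounding $C$ as their central open question.

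These limits apply to hash functions that are chosen before the formula is seen. A solver has the formula in hand. It can preprocess it, tailor the hash functions to it, let them depend on $x$, and correlate the repetitions. The formulas that witness the tightness of the union bound in~\cite{FY} are so large that a procedure which reads them has time to solve them. Even for one repetition and no outer variables, the value of reading the formula was not known. Dell, Kabanets, van Melkebeek and Watanabe~\cite{DKMW} proved that a success probability above $2/3$ implies $\NP\subseteq\Ppoly$. They left the range between $1/2$ and $2/3$ open, and the question is raised again in~\cite{FY}.

In this work we show that, if SAT is sufficiently hard for circuits, reading the formula does not save a single repetition. The proofs hide a set of solutions inside a pool of satisfiability instances. A sieve that cannot tell which members of the pool are satisfiable behaves like a fixed low-degree polynomial in that unknown set. The main combinatorial step is then to make $2^s$ outer assignments fail almost independently, against every choice of such polynomials, while they all share a pool of only polynomial size.

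\subsection{Contributions}

\begin{enumerate}
\item We prove that the threshold for one repetition is $1/2$: an efficient sieve exceeds it by an inverse polynomial if and only if $\NP\subseteq\Ppoly$ (Section~\ref{sec:half}).
\item We prove that the success probability $(1-2^{-k})^{2^s}$ can be approached, and that exceeding it gives satisfiability circuits of size $2^{\min(s,k)}$ times a polynomial (Section~\ref{sec:union}).
\item We extend the lower bound from one step to the whole reduction. It holds for adaptive reductions whose calls count tuples of solutions of the matrix modulo $2$, with few auxiliary variables, unless SAT has small circuits (Section~\ref{sec:whole}).
\item We show that $C$ need not be bounded in advance. With constant error, the oracle finds a sufficient number of repetitions, which is $\log_2C\pm O(1)$ (Section~\ref{sec:adaptive}).
\end{enumerate}

The lower bounds need an innermost block that is long enough to hold a hard instance of SAT. They do not cover exact counting, or reductions that count over arbitrarily many auxiliary variables.

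\subsection{Organization}

Section~\ref{sec:summary} summarizes the results and Section~\ref{sec:prelim} gives preliminaries. Section~\ref{sec:hiding} proves the lemma on which all the lower bounds rest. Sections~\ref{sec:half}, \ref{sec:union} and~\ref{sec:whole} apply it to one repetition, to one step, and to the whole reduction. Section~\ref{sec:adaptive} gives the algorithm, and Section~\ref{sec:conclusion} concludes.

\section{Summary of Results}\label{sec:summary}

A sieve with $k$ repetitions reads $G(x,y)$ and outputs $k$ constraints. It succeeds if, for every $x$ that has a solution $y$, at least one of the constraints leaves an odd number of solutions. Independent fair coins, one for each repetition and each $x$, would succeed with probability $(1-2^{-k})^{2^s}$. Our main result is that they are optimal.

\begin{theorem}[Informal version of Theorem~\ref{thm:union} and Proposition~\ref{prop:upper}]
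For every $\eta>0$, a sieve that ignores the formula succeeds with probability $(1-2^{-k})^{2^s}-\eta$. An efficient sieve that reads the formula and succeeds with probability $(1-2^{-k})^{2^s}+\eta$ yields circuits of size $2^{\min(s,k)}\poly(m,s,k,1/\eta)$ for satisfiability instances of size $m$.
\end{theorem}

Table~\ref{tab:summary} lists the consequences of this theorem together with the other results.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.7cm}|p{3.9cm}|p{3.5cm}|p{3.8cm}}
\hline
\textbf{Quantity} & \textbf{Earlier work} & \textbf{This work} & \textbf{Assumption}\\
\hline
Success of one repetition & at most $1/2$ without reading~\cite{FY}; at most $2/3$ with reading, if $\NP\not\subseteq\Ppoly$~\cite{DKMW} & threshold $1/2$ with reading (Cor.~\ref{cor:half}) & $\NP\not\subseteq\Ppoly$, which is also necessary\\
\hline
Repetitions at constant error $2^{-b}$ & about $s+b$, tight without reading~\cite{FY} & exactly $s+b$ with reading (Cor.~\ref{cor:union}) & $\NP\not\subseteq\Ppoly$ for logarithmic $s$; nonuniform ETH for $s\leq|G|^\gamma$\\
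\hline
Copies of the matrix & $O(n^{d-1})$ suffice~\cite{FY} & $\Omega(n^{d-1})$ for copy reductions (Cor.~\ref{cor:whole}) & $\NP\not\subseteq\Ppoly$ for constant $n$; nonuniform ETH for $n=|F|^\gamma$\\
\hline
Bound on $C$ & needed in advance~\cite{FY} & found by the oracle (Thm.~\ref{thm:adaptive}) & none\\
\hline
\end{tabular}
\caption{The results of this paper. Here $\gamma>0$ is a sufficiently small constant.}
\label{tab:summary}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Formulas.}
Formulas are given as Boolean circuits. The size $|G|$ is the length of the description, and descriptions can be padded to any greater length. In $G(x,y)$ there are $s$ \emph{outer} variables $x$ and $n$ \emph{inner} variables $y$, and $G_x=G(x,\cdot)$ is the \emph{inner function} of $x$. We write $\bigoplus_y$ for summation modulo $2$. A set $S\subseteq[t]$ is identified with its indicator vector $(S_1,\ldots,S_t)$, and polynomials in $S$ are multilinear polynomials over $\F_2$.

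\paragraph{Sieves.}
\begin{definition}\label{def:sieve}
A \emph{sieve} with $k$ repetitions and $a$ auxiliary variables is a randomized circuit that receives the description of $G(x,y)$ and outputs circuits $h_1,\ldots,h_k$ over $(x,y,u)$, where $u\in\{0,1\}^a$. It \emph{succeeds} if for every $x$ such that $G_x$ is satisfiable there is a $j$ with
\[
\bigoplus_{y,u}\,[G(x,y)\land h_j(x,y,u)]=1 .
\]
A family of sieves is \emph{efficient} if it has size $\poly(|G|)$ and $a=O(\log|G|)$.
\end{definition}

A malformed output is read as the zero circuit. The case $k=1$, $s=a=0$ is that of the pruning procedures of~\cite{DKMW}. The auxiliary variables cover, for example, the selectors of the modular addition technique of~\cite{FY}. Variables that are determined by the others, such as Tseitin variables, are gates of $h_j$ and are not counted in $a$. Restricting the input to 3-CNF gains nothing: by adding the gates of $G$ to the inner block, a sieve for 3-CNF gives a sieve for circuits with the same $s$, $k$ and $a$.

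\paragraph{Hardness assumptions.}
For $\ell\leq m$, let $\SAT(\ell,m)$ be the satisfiability problem for circuits with $\ell$ variables and size $m$. The \emph{nonuniform ETH} states that for some $\delta>0$, 3-SAT on $\ell$ variables has no circuits of size $O(2^{\delta\ell})$. The \emph{nonuniform SETH} states that for every $\delta>0$ there is a clause width at which CNF satisfiability has no circuits of size $O(2^{(1-\delta)\ell})$.

\paragraph{The multilinear hash function.}
Our upper bounds use the hash function of Naik, Regan and Sivakumar, in the form given in~\cite{FY}. Related constructions appear in~\cite{NN,Gupta}.

\begin{fact}[\cite{NRS}]\label{fact:hash}
For every $N$ and $0<\beta<1$ one can sample, in time $\poly(N,\log(1/\beta))$, a circuit $h:\{0,1\}^N\to\{0,1\}$ such that every nonempty $V\subseteq\{0,1\}^N$ satisfies
\[
0\;\leq\;\E\bigl[(-1)^{\sum_{z\in V}h(z)}\bigr]\;\leq\;\beta .
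\]
\end{fact}

We call $\beta$ the \emph{bias}. By Fourier inversion, the parities of $h$ on $v$ disjoint nonempty sets take each value in $\{0,1\}^v$ with probability $2^{-v}\pm\beta$.

\section{Hiding the Solution Set}\label{sec:hiding}

Fix $\ell\leq m$. Let $m'=\poly(m)$ be large enough to describe a circuit of size $m$ conjoined with a Valiant--Vazirani hash function~\cite{VV}. Among the circuits with $\ell$ variables and size $m'$, let $\Y$ be those with exactly one solution and $\N$ those with none.

A \emph{pool} is a tuple $\pool=(\varphi_1,\ldots,\varphi_t)$ of members of $\Y\cup\N$. Its \emph{pattern} is the set of $i$ with $\varphi_i\in\Y$, and for such $i$ we write $w_i$ for the solution of $\varphi_i$. A \emph{test} is a randomized circuit whose input consists of a pool, a subset $S$ of its pattern, and the solutions $w_S=(w_i)_{i\in S}$. Every test below runs a sieve on a formula built from the pool, and judges the result as though $S$ were the whole pattern.

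\begin{lemma}[Hiding lemma]\label{lem:hiding}
Let $A$ be a test of size $Z$, let $\sigma$ be a distribution on subsets of $[t]$, and let $\eta>0$. Suppose that for some $\alpha$ the following hold.
\begin{enumerate}
\item[(a)] For every $S$ and every pool with pattern exactly $S$, $\Pr[A(\pool,S,w_S)=1]\geq\alpha+\eta$.
\item[(b)] For every pool in $\Y^t$ and every fixing of the coins of $A$, $\Pr_{S\sim\sigma}[A(\pool,S,w_S)=1]\leq\alpha$.
\end{enumerate}
Then $\SAT(\ell,m)$ has a circuit of size $Zt^2\eta^{-2}\poly(m)$.
\end{lemma}

\begin{proof}
Let $\mu_\Y$ and $\mu_\N$ be arbitrary distributions on $\Y$ and $\N$. For $0\leq j\leq t$ consider the following experiment. Draw $S\sim\sigma$. Independently for each $i$, draw $\varphi_i$ from $\mu_\Y$ if $i\in S$ or $i\leq j$, and from $\mu_\N$ otherwise. Let $p_j$ be the probability that $A(\pool,S,w_S)=1$.

For $j=0$ the pattern is $S$, so $p_0\geq\alpha+\eta$ by~(a). For $j=t$ the pool lies in $\Y^t$ and is independent of $S$, so $p_t\leq\alpha$ by~(b). Hence $p_{j-1}-p_j\geq\eta/t$ for some $j$. Conditioned on $j\in S$ these two experiments coincide. By averaging, we can therefore fix a set $S$ with $j\notin S$, all the circuits $\varphi_i$ with $i\neq j$, and the coins, so that the gap remains at least $\eta/t$. Since $j\notin S$, the solutions $w_S$ are now constants. We obtain a deterministic circuit $A'$ of size $O(Z)$, with input $\varphi_j$, such that
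\[
\E_{\psi\sim\mu_\N}A'(\psi)-\E_{\varphi\sim\mu_\Y}A'(\varphi)\;\geq\;\eta/t .
\]

Consider the finite zero-sum game in which one player picks a circuit $A'$ of this size, the other picks $(\psi,\varphi)\in\N\times\Y$, and the payoff is $A'(\psi)-A'(\varphi)$. We have answered every mixed strategy of the second player. By the minimax theorem there is one distribution on circuits whose acceptance probability on every member of $\N$ exceeds that on every member of $\Y$ by $\eta/t$. By Hoeffding's inequality and a union bound over the $2^{m'}$ descriptions, some list of $O(m't^2/\eta^2)$ such circuits estimates all these probabilities within $\eta/3t$. A threshold of their outputs separates $\Y$ from $\N$.

Finally, a Valiant--Vazirani hash function maps a satisfiable circuit into $\Y$ with probability at least $1/8\ell$, and always maps an unsatisfiable one into $\N$. Some list of $O(\ell m)$ hash functions thus contains a successful one for every satisfiable circuit of size $m$. Apply the separator to each hashed copy, and accept if it places one of them in $\Y$.
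\end{proof}

\subsection{Relation to Prior Work}

The idea of combining an unknown instance with solved instances held as advice, and of checking which known solutions survive, is due to Dell et al.~\cite{DKMW}, who build on Ko's argument for selective sets~\cite{Ko}. Ben Daniel~\cite{BD1} extended it to larger pools, averaging over pools whose members are all satisfiable, and proved that isolating a \emph{unique} solution with any constant probability implies $\NP\subseteq\Ppoly$. For outputs that are explicit affine systems he reaches probability $n^{-\delta}$ for every $\delta<1$~\cite{BD2}. These theorems do not bound parity sieves, whose task is easier.

The argument of~\cite{BD1} compares the all-satisfiable pool with a pool that has one unsatisfiable member. Lemma~\ref{lem:hiding} allows an arbitrary distribution on patterns, by a hybrid argument. The use of the minimax theorem is standard~\cite{LY,Imp}.

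\section{The Threshold at One Half}\label{sec:half}

We begin without outer variables, where only linear algebra is needed.

\begin{theorem}\label{thm:half}
There is a constant $c$ such that the following holds. Let $0<\eta\leq1/2$, $t=\lceil\log_2(2/\eta)\rceil$, $n\geq\ell+\lceil\log_2t\rceil$ and $M\geq(mnt)^c$. Suppose that a sieve of size $T$, with $k$ repetitions and $a$ auxiliary variables, succeeds with probability at least $1-2^{-k}+\eta$ on every formula of size $M$ with $n$ inner variables and no outer ones. Then $\SAT(\ell,m)$ has a circuit of size $2^a\eta^{-2}\poly(T,M)$.
\end{theorem}

\begin{proof}
From a pool build the formula $G(i,w)=[i\in[t]]\land\varphi_i(w)$, with any further inner variables forced to zero. The test runs the sieve on $G$, and for each $i\in S$ computes
\[
v_i=\Bigl(\bigoplus_u h_1(i,w_i,u),\ \ldots,\ \bigoplus_u h_k(i,w_i,u)\Bigr)\in\F_2^k .
\]
It accepts if $S=\emptyset$ or $\sum_{i\in S}v_i\neq0$. Its size is $2^a\poly(T,M)$.

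If the pattern is $S$, then the solutions of $G$ are the pairs $(i,w_i)$ with $i\in S$, and the test accepts exactly when the sieve succeeds.

Now fix a pool in $\Y^t$ and the coins. The formula $G$ is built from the pool alone, so $v_1,\ldots,v_t$ do not depend on $S$. The map $S\mapsto\sum_{i\in S}v_i$ is linear from $\F_2^t$ to $\F_2^k$. A uniform $S$ is therefore a nonzero element of its kernel with probability at least $2^{-k}-2^{-t}$. Lemma~\ref{lem:hiding} applies with uniform $\sigma$, $\alpha=1-2^{-k}+\eta/2$, and gap $\eta/2$.
\end{proof}

\begin{corollary}\label{cor:half}
Consider efficient sieves with one repetition and no outer variables.
\begin{enumerate}
\item One that succeeds with probability $1/2+1/\poly(|G|)$ exists if and only if $\NP\subseteq\Ppoly$.
\item If one succeeds with probability $1/2+2^{-\delta n}$ for a constant $0<\delta<1/2$, then the nonuniform SETH is false.
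\end{enumerate}
\end{corollary}

\begin{proof}
For the first part take $M=m^{3c}$. Then $t=O(\log m)$, and Theorem~\ref{thm:half} gives circuits of size $\poly(m)$. Conversely, if $\NP\subseteq\Ppoly$ then a polynomial-size circuit finds the lexicographically first solution, and the sieve keeps only that one. For the second part take $n=\ell+\lceil2\log_2\ell\rceil$. The resulting circuits have size $2^{2\delta\ell}\poly(m)$.
\end{proof}

\begin{remark}
Some bound on the auxiliary variables is necessary. With $a=n$, take independent hash functions $f_1,f_2$ from Fact~\ref{fact:hash} and put
\[
h(y,u)=f_1(y)G(u)f_2(u)\oplus[u=0]\bigl(f_1(y)\oplus f_2(y)\bigr).
\]
The resulting parity is the disjunction of two repetitions, and is odd with probability close to $3/4$. On the other hand, under the nonuniform SETH, Theorem~\ref{thm:half} keeps the threshold of polynomial-size sieves at $1/2$ for $a\leq(1-\delta)n$, for every constant $\delta>0$.
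\end{remark}

\section{The Union Bound Factor}\label{sec:union}

\begin{theorem}\label{thm:union}
There is a constant $c$ such that the following holds. Let $s,k\geq1$, $0<\eta\leq1/2$, $n\geq\ell+c\log_2(k/\eta)$ and $M\geq(mnsk/\eta)^c$. Suppose that a sieve of size $T$, with $k$ repetitions and $a$ auxiliary variables, succeeds with probability at least
\[
(1-2^{-k})^{2^s}+\eta
\]
on every formula of size $M$ with $s$ outer and $n$ inner variables. Then $\SAT(\ell,m)$ has a circuit of size $2^{\min(s,k)+a}\poly(T,M)$.
\end{theorem}

Giving each outer assignment its own pool would make the failures independent, but the formula would have size $2^s$. We instead give the assignment $x$ a subset $B_x$ of one small pool. Throughout this section we put
\[
p=2^{-k},\qquad L=\lceil\ln(8/\eta)\rceil,\qquad J=12L .
\]
We use the Bonferroni inequalities: the inclusion--exclusion series for the probability that none of a family of events occurs gives an upper bound when cut after an even term, and a lower bound when cut after an odd one. For every integer $R\geq0$ with $Rp\leq2L$,
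\[
\binom{R}{J+1}p^{J+1}\leq\Bigl(\frac{2eL}{J+1}\Bigr)^{J+1}\leq2^{-J}\leq\frac{\eta}{8}.
\]
Applying the inequalities to $R$ independent events of probability $p$ therefore gives
\begin{equation}\label{eq:trunc}
\Bigl|\sum_{j=0}^{J'}(-1)^j\binom Rjp^j-(1-p)^R\Bigr|\leq\frac{\eta}{8}\qquad\text{for }J'\in\{J,J+1\}.
\end{equation}

\subsection{Almost Independent Failures from a Small Pool}

\begin{lemma}\label{lem:design}
There are an integer $r\leq s$ with $2^r\leq2L\cdot2^{\min(s,k)}$, an integer $t=(k/\eta)^{O(1)}$, and sets $B_x\subseteq[t]$ for $x\in\{0,1\}^r$, with the following properties. The relation $i\in B_x$ has a circuit of size $(k/\eta)^{O(1)}$. Moreover, suppose that each $P_x$ is a polynomial of degree at most $k$ in the variables indexed by $B_x$, with $P_x(\emptyset)=0$. Then for uniform $S\subseteq[t]$,
\[
\Pr\bigl[\,P_x(S)=1\text{ for every }x\text{ with }S\cap B_x\neq\emptyset\,\bigr]\;\leq\;(1-p)^{2^s}+\frac{\eta}{2}.
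\]
\end{lemma}

The sets form the polynomial design of Nisan and Wigderson~\cite{NW}. Limaye et al.~\cite{LSSTV} used such designs, with Janson's inequality, to make monotone events almost independent. Here the events are chosen by the sieve and need not be monotone, so we estimate their joint probabilities directly.

\begin{proof}
Let $r=\min(s,\,k+\lceil\log_2L\rceil)$ and $R=2^r$, so that $Rp\leq2L$. If $r<s$ then $Rp\geq L$, and $(1-p)^R\leq\eta/8$. In either case
\begin{equation}\label{eq:cut}
(1-p)^R\leq(1-p)^{2^s}+\eta/8 .
\end{equation}
Let $q$ be the least power of two with $q\geq32J^22^Je^{2L}k/\eta$, and put $\theta=2^JJk/q$. Then $q=(k/\eta)^{O(1)}$ and
\begin{equation}\label{eq:theta}
4J\theta e^{2L}\leq\eta/8 .
\end{equation}

\medskip\noindent\textbf{Step 1: the sets.}
Let $t=q^2$, identify $[t]$ with $\F_q\times\F_q$, and put $g=\lfloor r/\log_2q\rfloor$. Read $x\in\{0,1\}^r$ as a univariate polynomial of degree at most $g$ over $\F_q$. The first $g\log_2q$ bits give its $g$ lower coefficients, and the remaining bits, padded with zeros, give the coefficient of degree $g$. Let $B_x$ be the graph of this polynomial. Then:
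\begin{enumerate}
\item[(D1)] $|B_x|=q$, and $|B_x\cap B_{x'}|\leq g$ for $x\neq x'$;
\item[(D2)] for uniform $x$, any given $v\leq g$ points all lie in $B_x$ with probability at most $q^{-v}$.
\end{enumerate}
Property (D2) holds because the $g$ lower coefficients are uniform, so the values at any $g$ arguments are uniform and independent.

\medskip\noindent\textbf{Step 2: a failure event for each $x$.}
The polynomial $1+P_x$ is nonzero, since it equals $1$ at $\emptyset$. Take one of its monomials of maximum degree, and let $I_x\subseteq B_x$ be a set of exactly $k$ indices that contains the variables of this monomial. However we fix the variables in $B_x\setminus I_x$, the monomial keeps its coefficient, because no other monomial contains it. For each such fixing we can thus choose one assignment to $I_x$ on which $P_x=0$. Let $A_x$ be the event that $S$ agrees on $I_x$ with the assignment chosen for its values on $B_x\setminus I_x$.

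The event $A_x$ implies $P_x(S)=0$, and it depends only on $S\cap B_x$. Once all the coordinates outside $I_x$ are known, it prescribes the $k$ coordinates in $I_x$. Hence for every $U\subseteq[t]$ and every value of $S\cap U$,
\begin{equation}\label{eq:cond}
\Pr[A_x\mid S\cap U]\leq p\,2^{|I_x\cap U|},\qquad\text{with equality if }I_x\cap U=\emptyset .
\end{equation}

\medskip\noindent\textbf{Step 3: joint probabilities.}
For $j\leq J$ and a tuple $(x_1,\ldots,x_j)$ define
\[
Z_l=\min\Bigl(g,\ \Bigl|B_{x_l}\cap\bigcup_{i<l}I_{x_i}\Bigr|\Bigr),\qquad W=\prod_{l=1}^j2^{JZ_l}.
\]
Suppose first that the $x_i$ are distinct. Apply~\eqref{eq:cond} to $x_1,x_2,\ldots$ in turn, taking $U=\bigcup_{l>i}B_{x_l}$ for $x_i$. This gives
\[
\Pr[A_{x_1}\cap\cdots\cap A_{x_j}]\leq p^j2^Y,\qquad Y=\sum_{i<l}|I_{x_i}\cap B_{x_l}|,
\]
with equality if $Y=0$. By (D1) each term $|I_{x_i}\cap B_{x_l}|$ is at most $Z_l$, so $2^Y\leq W$. If $W=1$ the probability is exactly $p^j$. Otherwise $W\geq2$, and the probability lies between $0$ and $p^jW$. In both cases
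\begin{equation}\label{eq:joint}
\bigl|\Pr[A_{x_1}\cap\cdots\cap A_{x_j}]-p^j\bigr|\leq p^j(W-1).
\end{equation}

Now let $x_1,\ldots,x_j$ be uniform and independent. Given $x_1,\ldots,x_{l-1}$, the set $\bigcup_{i<l}I_{x_i}$ is fixed and has at most $Jk$ points. By (D2), and since $Z_l\leq g$, the conditional probability that $Z_l\geq v$ is at most $(Jk/q)^v$ for every $v\geq1$. The conditional expectation of $2^{JZ_l}$ is therefore at most $1+\sum_{v\geq1}\theta^v\leq1+2\theta$. It follows that
\[
\E[W]\leq(1+2\theta)^J\leq1+4J\theta .
\]
Let $\Sigma_j$ be the sum of $\Pr[A_{x_1}\cap\cdots\cap A_{x_j}]$ over all $j$-element subsets of $\{0,1\}^r$. We sum~\eqref{eq:joint} over the tuples with distinct entries. As $W-1\geq0$ on the other tuples as well, we get
\begin{equation}\label{eq:moments}
\Bigl|\Sigma_j-\binom Rjp^j\Bigr|\leq4J\theta\,\frac{(Rp)^j}{j!}.
\end{equation}

\medskip\noindent\textbf{Step 4: inclusion--exclusion.}
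Since $J$ is even, \eqref{eq:trunc}, \eqref{eq:moments} and~\eqref{eq:theta} give
\[
\Pr[\text{no }A_x\text{ occurs}]\leq\sum_{j=0}^J(-1)^j\Sigma_j\leq(1-p)^R+\frac\eta8+4J\theta e^{2L}\leq(1-p)^R+\frac\eta4 .
\]
The event in the lemma implies that no $A_x$ occurs or that some $S\cap B_x$ is empty. The latter has probability at most $R2^{-q}\leq2L\,2^{k-q}\leq\eta/8$. Together with~\eqref{eq:cut} this proves the lemma.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:union}]
Take $r$, $t$ and the sets $B_x$ from Lemma~\ref{lem:design}. From a pool build
\[
G(x;\,i,w)=[i\in B_x]\land\varphi_i(w).
\]
The formula ignores the last $s-r$ outer variables, which the test always sets to zero, and it forces any further inner variables to zero. For large enough $c$ it fits within $n$ inner variables and size $M$. The test runs the sieve on $G$, and for every $x\in\{0,1\}^r$ computes
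\[
P_x(S)=1+\prod_{j=1}^k\Bigl(1+\sum_{i\in S\cap B_x}\ \bigoplus_uh_j(x,i,w_i,u)\Bigr)\pmod2 .
\]
It accepts if $P_x(S)=1$ whenever $S\cap B_x\neq\emptyset$. Its size is $2^{r+a}\poly(T,M)$.

If the pattern is $S$, then the solutions of $G_x$ are the pairs $(i,w_i)$ with $i\in S\cap B_x$, and $P_x(S)=1$ says that some repetition has an odd count at $x$. The test then accepts whenever the sieve succeeds.

If the pool lies in $\Y^t$ and the coins are fixed, then the values $h_j(x,i,w_i,u)$ do not depend on $S$. Each $P_x$ is then a fixed polynomial of degree at most $k$ in the variables of $B_x$, and $P_x(\emptyset)=0$. By Lemma~\ref{lem:design} the test accepts a uniform $S$ with probability at most $(1-p)^{2^s}+\eta/2$. Lemma~\ref{lem:hiding}, with gap $\eta/2$, completes the proof.
\end{proof}

\begin{remark}[Other ways to combine the copies]
Lemma~\ref{lem:design} does not use the product form of $P_x$. Suppose that the sieve outputs one circuit $H(x,u,y^1,\ldots,y^k)$, in which each $y^j$ ranges over the solutions of $G_x$ and a dummy value $\bot$, and the $y^j$ are not all $\bot$. Call it successful if $H$ accepts an odd number of tuples whenever $G_x$ is satisfiable. This parity is again a polynomial of degree at most $k$ in $S\cap B_x$ with no constant term, and the test can evaluate it by enumerating $2^a(q+1)^k$ tuples. Theorem~\ref{thm:union} thus holds for such sieves, with $(k/\eta)^{O(k)}$ in place of $2^{\min(s,k)}$.
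\end{remark}

\subsection{A Matching Sieve}

\begin{proposition}\label{prop:upper}
For $0<\eta\leq1/2$ there is a sieve of size $\poly(n,s,k,\log(1/\eta))$, with $k$ repetitions and no auxiliary variables, that ignores the formula and succeeds with probability at least $(1-2^{-k})^{2^s}-\eta$.
\end{proposition}

\begin{proof}
We may assume that $2^sp\leq L$, since otherwise the bound is negative. Draw one function $h(j,x,y)$ from Fact~\ref{fact:hash}, with bias $\beta=\eta\,2^{-s(J+1)}/(2J+2)$, and let $h_j=h(j,\cdot,\cdot)$. Let $R\leq2^s$ be the number of $x$ with $G_x$ satisfiable. The sieve fails on $v$ given such assignments exactly when $h$ is even on $vk$ disjoint nonempty sets, which has probability $p^v\pm\beta$. Cut inclusion--exclusion after the odd term $J+1$. By~\eqref{eq:trunc} the success probability is at least
\[
(1-p)^R-\eta/8-(J+1)2^{s(J+1)}\beta\;\geq\;(1-p)^{2^s}-\eta.\qedhere
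\]
\end{proof}

\subsection{The Exact Number of Repetitions}

\begin{corollary}\label{cor:union}
There is a constant $\gamma>0$ such that the following hold for every fixed integer $b\geq1$.
\begin{enumerate}
\item For every $s\geq1$, an efficient sieve with $s+b$ repetitions fails with probability at most $2^{-b}$.
\item Suppose that an efficient sieve achieves this with $s+b-1$ repetitions, on all formulas of size $M$ with $s=s(M)\geq1$ outer variables. If $s(M)=O(\log M)$ then $\NP\subseteq\Ppoly$. If $s(M)\leq M^\gamma$ then the nonuniform ETH is false.
\item If an efficient sieve achieves this with $\lfloor(1-\delta)s\rfloor$ repetitions, for a constant $0<\delta<1$, on all formulas with $n=s$ and $s$ large, then the nonuniform SETH is false.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\epsilon=2^{-b}$. For $k=s+b$ we have $(1-2^{-k})^{2^s}\geq(1-\epsilon/2)^2=1-\epsilon+\epsilon^2/4$. Part~1 follows from Proposition~\ref{prop:upper} with $\eta=\epsilon^2/4$.

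For $k\leq s+b-1$ we have $(1-2^{-k})^{2^s}\leq e^{-2\epsilon}\leq1-5\epsilon/4$, so Theorem~\ref{thm:union} applies with $\eta=\epsilon/4$. For part~2 take $M=m^{5c}$, $\gamma=1/(40c)$, and the least admissible $n$. The condition on $M$ holds for large $m$, and the circuits have size $2^{s(M)}\poly(m)$. This is polynomial in the first case. In the second case, a 3-CNF on $\ell$ variables can be described in $m=\ell^4$ bits for large $\ell$, and then $s(M)\leq\sqrt\ell$. For part~3 take $s=n=\ell+\lceil2c\log_2\ell\rceil$, which gives circuits of size $2^{(1-\delta)\ell}\poly(m)$.
\end{proof}

Some hardness assumption is needed here. If $\NP\subseteq\Ppoly$, then a single polynomial-size constraint $h(x,y)$ selects the first solution of every $G_x$.

\section{The Blow-Up of the Whole Reduction}\label{sec:whole}

Section~\ref{sec:union} treats a step that must be correct on every outer assignment. A reduction could tolerate errors in its steps, or dispense with steps altogether. We now ask only that its final answer be correct.

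Let $F$ be a QBF with $d\geq2$ alternating blocks and matrix $G$. By negating $F$ if necessary, we take the innermost quantifier to be existential. In this section $n$ denotes the length of each of the $d-1$ outer blocks, and constants may depend on $d$.

\begin{definition}
A \emph{call with $j$ copies} is a circuit $H(u,z^1,\ldots,z^j)$, where $u$ has at most $a$ bits. Its answer is the parity of the number of tuples that $H$ accepts and in which each $z^i$ is either a solution of $G$ or the dummy value $\bot$. A \emph{$D$-copy reduction} is a randomized oracle circuit that reads $F$, makes calls adaptively, and outputs a bit. On every sequence of answers its calls have at most $D$ copies in total.
\end{definition}

In the notation of~\cite{FY}, a call is the formula $H\land(G+1)(z^1)\land\cdots\land(G+1)(z^j)$. Toda's reduction has this form. To see this, allow $H$ to have free outer variables. An innermost repetition $\bigoplus_yG(x,y)h(y)$ is a call with one copy. A product of calls adds their numbers of copies. Adding $1$ flips $H$ at the tuple $(0,\bot,\ldots,\bot)$. Hashing an outer block and summing over it moves $n$ variables into $u$. At constant error the outermost step has $O(1)$ repetitions and every other step has $O(n)$. Hence $D=O(n^{d-1})$ and $a=O(n^d)$, whatever the length of the innermost block.

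\begin{theorem}\label{thm:whole}
For every $d\geq2$ there are constants $\kappa,c,n_0>0$ such that the following holds for $n\geq n_0$ and $M\geq(mn)^c$. Consider the QBFs of size $M$ with $d-1$ outer blocks of $n$ variables and an innermost block of $n+\ell$ variables. Suppose that a $D$-copy reduction of size $T$, with $a$ auxiliary variables and $D\leq\kappa n^{d-1}$, decides each of them correctly with probability at least $2/3$. Then $\SAT(\ell,m)$ has a circuit of size $2^{a+O(n^d)}\poly(T,M)$.
\end{theorem}

\subsection{A Succinct Formula of High Degree}

The degree bound that we need is known. Our task is to realize it by a short formula over a small pool. A Boolean function \emph{solves the $\delta$-coin problem} if, on independent random bits, it accepts with probability at least $0.9$ when each bit is $1$ with probability $(1+\delta)/2$, and with probability at most $0.1$ when each bit is $1$ with probability $(1-\delta)/2$. We use three published results.

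\begin{fact}[{\cite{OW,Amano}; see~\cite[Section 2.2]{LSSTV}}]\label{fact:coin}
For fixed $d\geq2$ and small $\delta$, the $\delta$-coin problem is solved by a monotone read-once formula of size $\exp(O(\delta^{-1/(d-1)}))$. It has $d$ alternating layers of AND and OR gates, with equal fan-in within each layer. By duality the bottom layer may be taken to consist of OR gates.
\end{fact}

\begin{fact}[{\cite[Theorem 6]{LSSTV}; see also~\cite{CHLT}}]\label{fact:degree}
A polynomial over $\F_2$, in any number of variables, that solves the $\delta$-coin problem has degree $\Omega(1/\delta)$.
\end{fact}

\begin{fact}[\cite{Braverman}]\label{fact:brav}
For AND/OR/NOT circuits of unbounded fan-in, fixed depth and size $Z$, there is $K=(\log Z)^{O(1)}$ such that replacing uniform inputs by $K$-wise independent ones changes the acceptance probability by at most $0.01$.
\end{fact}

\begin{lemma}\label{lem:succinct}
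For fixed $d\geq2$ there is $\kappa>0$ such that the following holds for large $n$. There are $t=\poly(n)$, a map $\pi:\{0,1\}^{dn}\to[t]$ with a circuit of size $\poly(n)$, and a distribution $\sigma$ on subsets of $[t]$, such that the function
\[
\Gamma(S)\;=\;Q_1x_1\cdots\forall x_{d-1}\exists x_d\ [\pi(x_1,\ldots,x_d)\in S]
\]
satisfies $\Pr_{S\sim\sigma}[P(S)=\Gamma(S)]\leq0.65$ for every polynomial $P$ of degree at most $\kappa n^{d-1}$.
\end{lemma}

\begin{proof}
Choose $\delta=\Theta(n^{-(d-1)})$ so that the formula of Fact~\ref{fact:coin} has size at most $2^n$. Let $t$ be the least power of two with $t\geq100/\delta^2$. To sample $\sigma$, draw a uniform bit $\xi$, and include each element independently with probability $1/2+\delta$ if $\xi=1$ and $1/2-\delta$ if $\xi=0$. By Chebyshev's inequality, with probability at least $0.99$ the density $|S|/t$ is within $\delta/2$ of this value.

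Fix such $\xi$ and $S$. Give each leaf of the formula a label in $[t]$, and let the leaf be true if its label lies in $S$. For independent uniform labels, monotonicity shows that the formula outputs $\xi$ with probability at least $0.9$. As a function of the bits of the labels, the output has a circuit of depth $d+2$ and size $2^{O(n)}$. By Fact~\ref{fact:brav}, the probability remains at least $0.89$ for $K$-wise independent labels, where $K=\poly(n)$.

Each leaf has an address in $\{0,1\}^{dn}$, which lists the children taken from the root. As its label take the first $\log_2t$ bits of the value, at that address, of a random polynomial of degree less than $K$ over $\F_{2^{dn}}$. These labels are $K$-wise independent. By averaging, we can fix the polynomial so that the formula outputs $\xi$ with probability at least $0.88$ over $\xi$ and $S$.

Let $f_i\leq2^n$ be the fan-in of the $i$-th layer from the top. Let $x_i$ select the child numbered $\min(x_i,f_i-1)$, and let $\pi(x_1,\ldots,x_d)$ be the label of the leaf that is reached. Then $\pi$ has a circuit of size $\poly(n)$, and $\Gamma(S)$ is the output of the formula.

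Suppose that $P$ agrees with $\Gamma$ with probability above $0.65$. Then $P(S)=\xi$ with probability at least $0.53$, so its acceptance probability for $\xi=1$ exceeds that for $\xi=0$ by at least $0.06$. A threshold of a constant number of copies of $P$, on disjoint variables, solves the $2\delta$-coin problem and has degree $O(\deg P)$. Fact~\ref{fact:degree} gives $\deg P=\Omega(n^{d-1})$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:whole}]
Take $t$, $\pi$ and $\sigma$ from Lemma~\ref{lem:succinct}. From a pool build
\[
F\;=\;Q_1x_1\cdots\forall x_{d-1}\,\exists(x_d,w)\ \varphi_{\pi(x_1,\ldots,x_d)}(w).
\]
Given $S$ and $w_S$, the test lists the at most $2^{dn}$ points $(x,w_{\pi(x)})$ with $\pi(x)\in S$. It runs the reduction on $F$ and answers every call by enumeration, treating this list as the set of solutions of the matrix. It accepts if the output equals $\Gamma(S)$. Each call involves at most $2^a(2^{dn}+1)^D$ tuples, so the test has size $2^{a+O(n^d)}\poly(T,M)$.

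If the pattern is $S$, then the list is correct and $F$ has truth value $\Gamma(S)$. The test accepts with probability at least $2/3$.

Now fix a pool in $\Y^t$ and the coins. The point $(x,w_{\pi(x)})$ is listed exactly when $S_{\pi(x)}=1$. The simulated answer to a fixed call with $j$ copies is therefore a polynomial in $S$ of degree at most $j$. The indicator of a given sequence of answers is a product of such polynomials and their complements, and has degree at most $D$. The output of the reduction is a sum of these indicators, so it also has degree at most $D$. By Lemma~\ref{lem:succinct} the test accepts $S\sim\sigma$ with probability at most $0.65$. Apply Lemma~\ref{lem:hiding} with $\eta=1/60$.
\end{proof}

\begin{corollary}\label{cor:whole}
Fix $d\geq2$ and a constant $\lambda$. Suppose that a polynomial-size reduction with at most $\kappa n^{d-1}$ copies and $a\leq n^\lambda\log_2|F|$ decides, with probability at least $2/3$, all $d$-block QBFs whose outer blocks have $n$ variables. If it does so for one fixed $n\geq n_0$, then $\NP\subseteq\Ppoly$. If it does so for $n=\lceil|F|^\gamma\rceil$, where $\gamma>0$ is sufficiently small in terms of $d$ and $\lambda$, then the nonuniform ETH is false.
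\end{corollary}

\begin{proof}
Take $M=m^{2c}$, which is admissible once $n\leq m$. For fixed $n$ the circuits have polynomial size. In the second case take $m=\ell^4$. For small $\gamma$ we have $a+O(n^d)=o(\ell)$.
\end{proof}

\section{Running the Reduction Without Knowing \texorpdfstring{$C$}{C}}\label{sec:adaptive}

The bounds above are worst-case bounds. An instance with few distinct inner functions needs fewer repetitions~\cite{FY}, and we now show that such instances need not be recognized beforehand. Whether the current repetitions miss some outer assignment is itself a parity question, and it costs one more copy of the formula.

Consider a step that removes $\exists y$ from $f(x,y)=\bigoplus_z\Phi(x,y,z)$, with $s$ outer variables and error budget $0<\epsilon\leq1/2$. Let $C$ be the number of distinct nonzero functions $f(x,\cdot)$. Put
\[
K=s+\lceil\log_2(8/\epsilon)\rceil,\qquad\beta=\frac{\epsilon}{48K},\qquad\rho=\Bigl\lceil2\log_2\frac{2(K+1)}{\epsilon}\Bigr\rceil .
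\]
All hash functions below are drawn independently from Fact~\ref{fact:hash} with bias $\beta$. Draw $h_1(y),\ldots,h_K(y)$, and let $L_j(x)=\bigoplus_yf(x,y)h_j(y)$. For $k=0,1,\ldots,K$, ask the oracle $\rho$ times, each time with a fresh $h'$, for
\begin{equation}\label{eq:check}
\bigoplus_{x,y}\ h'(x,y)\,f(x,y)\prod_{j\leq k}\bigl(1+L_j(x)\bigr).
\end{equation}
This is the parity of a formula with $k+1$ copies of $\Phi$. Stop at the first $k$ for which all the answers are $0$, or else at $K$, and use $h_1,\ldots,h_k$ for the step.

\begin{theorem}\label{thm:adaptive}
If $C=0$ the procedure stops at $k=0$. Otherwise, with probability at least $1-\epsilon$, the step is correct on every outer assignment and
\[
|k-\log_2C|\leq\log_2(1/\epsilon)+4 .
\]
\end{theorem}

\begin{proof}
Let $X_k$ be the number of nonzero inner functions on which $h_1,\ldots,h_k$ all give an even count. If $X_k=0$ then every term of~\eqref{eq:check} vanishes. If $X_k>0$ then~\eqref{eq:check} is the parity of $h'$ on a nonempty set, and all $\rho$ answers are $0$ with probability at most $0.51^\rho\leq\epsilon/(2K+2)$. So, except with probability $\epsilon/2$, every check reports correctly whether $X_k=0$.

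A nonzero function is counted in $X_k$ with probability between $2^{-k}$ and $2^{-k}(1+\beta)^k\leq2^{1-k}$. At $k=\lceil\log_2(8C/\epsilon)\rceil\leq K$, Markov's inequality gives $\Pr[X_k>0]\leq\epsilon/4$.

Two distinct nonzero functions have a nonzero sum over $\F_2$. By Fourier inversion, both are counted with probability at most $4^{-k}(1+3\beta)^k\leq4^{-k}(1+\epsilon/8)$. Chebyshev's inequality gives
\[
\Pr[X_k=0]\leq\frac{2^k}{C}+\frac\epsilon8 .
\]
This is at most $\epsilon/4$ at $k=\lfloor\log_2(\epsilon C/8)\rfloor$, and if that value is negative the lower bound on $k$ is trivial. Since $X_k$ does not increase with $k$, the three estimates together prove the theorem.
\end{proof}

The stopping point thus estimates $C$, in the manner of the distinct-elements sketch of Flajolet and Martin~\cite{FM}. Running the procedure at every step, with budget $\epsilon/d$, decides a $d$-block QBF. Let $C_i$ be the value of $C$ at step $i$. With probability at least $1-\epsilon$ the answer is correct and no call contains more than
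\[
\prod_{i=1}^d\bigl(\log_2\max(C_i,1)+\log_2(d/\epsilon)+5\bigr)
\]
copies of the matrix.

\section{Conclusion}\label{sec:conclusion}

We asked what a Toda-based solver gains by choosing its hash functions after it has read the formula. Under the stated hardness assumptions the worst-case answer is nothing. One repetition succeeds with probability at most about $1/2$, a step with constant error $2^{-b}$ needs $s+b$ repetitions, and a copy reduction needs $\Omega(n^{d-1})$ copies of the matrix. On instances with few inner functions the saving identified in~\cite{FY} can be obtained automatically.

Three questions remain. First, our proofs need an inner block whose satisfiability problem is harder than the test. They say nothing when the number of repetitions far exceeds the number of inner variables. Second, Theorem~\ref{thm:whole} leaves open both its leading constant and the case in which all $d$ blocks have the same length. Third, the proofs use the fact that the oracle returns a low-degree polynomial over $\F_2$. We do not know whether exact counting allows substantially fewer copies.

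\end{document}
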